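# Risk-Sensitive Online Combinatorial Auctions with Bounded Adaptivity: One Price Change per Item Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical solution to online combinatorial auctions and online packing is exponential pricing, which revises the price of an item again and again as it sells. We ask how much of this adaptivity is necessary. Each item may change its price at most $\Delta$ times, and welfare is measured by conditional value-at-risk (CVaR) at level $\delta$. Bundles have at most $d$ items, buyers request $N$ distinct bundles in total, values lie in $[1,\theta]$, and each item has $\Omega(\log d)$ units. Our main result is that, when $\theta$ is bounded and $N/\delta$ is polynomial in $d$, one price change per item gives competitive ratio $O(\log d)$, which is optimal among all online algorithms. Two changes give the optimal leading constant when the supply is $\omega(\log d)$. In contrast, static prices lose a factor $\Omega(d)$, and deterministic mechanisms with any fixed number of changes lose a power of $d$. We also determine the general trade-off for every fixed $\Delta\ge1$, up to polylogarithmic factors. The optimal ratio is $\min\{d,\theta\log N\}^{1/(\Delta+1)}$ in expectation, and $(\theta\min\{d,\log(N/\delta)\})^{1/(\Delta+1)}$ for every $\delta\le 1/(2\Delta+4)$. The lower bounds hold for arbitrary randomized pricing policies and arbitrarily large supply.

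## 1 Introduction

A seller facing unknown demand can protect inventory in two ways. It can adapt, raising prices as stock runs down, or it can randomize, guessing a good price in advance. Both have costs. Frequent repricing is expensive to operate and treats similar buyers differently, while a random guess may do well on average and badly in a particular run. It is therefore natural to ask how much adaptivity randomness can replace, and at what risk.

Nekouyan, Sun, Boutaba and Tan [15] formalized this question for a single item. They cap the number of price changes by $\Delta$ and evaluate welfare by its average over the worst $\delta$-fraction of runs. For one item, a static random price is already optimal in expectation [17], so adaptivity matters only for the tail. They leave combinatorial auctions as an open direction.

This paper studies that direction, where the role of adaptivity is quite different. When buyers want bundles, one exhausted item blocks every bundle containing it. The standard remedy, from online routing [2] to combinatorial auctions [5, 7] and online packing [8], is a price that grows exponentially with sales. For bundles of size $d$ and values in $[1,\theta]$, this is $O(\log(d\theta))$-competitive. Even after rounding prices to powers of two, it changes each price $\Theta(\log(d\theta))$ times. To our knowledge, it was not known whether a constant number of changes could give even a polylogarithmic ratio.

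We introduce ROA-$(\delta,\Delta)$, the risk-sensitive online auction problem with at most $\Delta$ changes per item. We show that in the basic regime of bounded values and polynomially many bundles, a single change per item is enough. We then show how the need for adaptivity grows with the number of bundles, the range of values, and the seller's aversion to risk.

| Regime | Price changes | Optimal ratio | Reference |
|---|---|---|---|
| $\theta$ fixed, $N/\delta=d^{O(1)}$ | unrestricted | $\Theta(\log d)$ | [2, 8] |
| | $\Delta=0$ | $\Omega(d)$ | Theorem 2 |
| | $\Delta=1$ | $\Theta(\log d)$ | Theorem 2 |
| | $\Delta=2$ | $(1+o(1))\ln d$ | Theorem 2 |
| $\delta=1$ | fixed $\Delta\ge1$ | $\tilde\Theta\big(\min\{d,\theta\log N\}^{1/(\Delta+1)}\big)$ | Theorem 5 |
| $\delta\le\frac1{2\Delta+4}$ | fixed $\Delta\ge1$ | $\tilde\Theta\big((\theta\min\{d,\log\frac N\delta\})^{1/(\Delta+1)}\big)$ | Theorem 5 |
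| deterministic | fixed $\Delta\ge1$ | $\tilde\Theta\big((\theta d)^{1/(\Delta+1)}\big)$ | Theorem 5 |

*Table 1: Optimal competitive ratios for ROA-$(\delta,\Delta)$. The theorems state the conditions on the supply and on $N$. The notation $\tilde\Theta$ hides powers of $\log(2d\theta)$ and constants depending on $\Delta$.*

### 1.1 Our Contribution and Techniques

Our first contribution is a posted-price mechanism (PPM) in which the exponential function sets the *rate* at which an item's price jumps, rather than the price itself. Each item starts at price zero and jumps at its own random sales count. Such a price is a very poor estimate of the item's exponential weight. However, buyers respond only to sums of prices over bundles, and only $N$ of these sums matter. With independent seeds, they are all accurate enough at all times. The idea resembles threshold rounding in online set cover [1], applied here to the dual variables. The rounded prices determine future purchases, so there is no fixed fractional solution to round, and we control this feedback with martingales.

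Our second contribution is a pair of lower bounds. A cap on price changes is hard to exploit, because a mechanism may close an item, wait, and reopen it at a lower price. We alternate random *probes*, which can be served only if most items are cheap, with *floods*, which force most items to become expensive. A mechanism with $\Delta$ changes must miss one of $\Delta+2$ rounds of probes, and this gives the bound for CVaR. For the expectation, we nest the construction across many time scales, so that missing one round at each scale loses almost all of the welfare.

Appendix A discusses related work and the ideas we borrow from it.

## 2 Problem Setting

A seller has $n$ items, each with $k$ units. Buyers $t=1,\dots,T$ arrive in a sequence chosen by an oblivious adversary. Buyer $t$ has a private list of nonempty bundles, each containing at most $d$ distinct items, and a value $v_t(S)$ for each listed bundle $S$. She is *single-minded* if her list has one bundle.

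Before buyer $t$ arrives, the seller posts a price $p_{t,i}\in[0,\infty]$ for each item $i$. Among her listed bundles that are in stock, the buyer purchases one maximizing $v_t(S)-\sum_{i\in S}p_{t,i}$, provided this utility is nonnegative. Prices may depend on random bits and on everything about earlier buyers. On every run and for every item $i$, we require

$$|\{t: p_{t,i}\ne p_{t+1,i}\}|\le\Delta .$$

As in [15], running out of stock is not a price change. We write $\mathrm{ALG}$ for the total value of the purchased bundles. We write $\mathrm{OPT}$ for the largest total value of an allocation that respects the supply and gives each buyer at most one listed bundle.

**Definition 1.** For a nonnegative random variable $X$ with quantile function $F_X^{-1}$, and for $\delta\in(0,1]$, let $\mathsf{CVaR}_\delta[X]=\frac1\delta\int_0^\delta F_X^{-1}(u)\,du$.

We use three immediate consequences of the definition:

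- $\mathsf{CVaR}_\delta[X]\le\mathbb E[X]$, with equality for $\delta=1$.
- If $\Pr[X\le x]\ge\delta$, then $\mathsf{CVaR}_\delta[X]\le x$.
- If $\Pr[X<x]\le\varepsilon$, then $\mathsf{CVaR}_\delta[X]\ge(1-\varepsilon/\delta)x$.

**Assumption 1.** All values lie in $[1,\theta]$, and the lists contain at most $N$ distinct bundles in total. The seller knows $n,k,d,N,\theta,\delta$, but knows neither the bundles nor $T$.

For single-minded buyers one can take $N\le T$, and in general $N\le n^d$. The case $n=d=1$ is the problem of [15].

The $\mathsf{CVaR}_\delta$-competitive ratio of a mechanism is the supremum of $\mathrm{OPT}/\mathsf{CVaR}_\delta[\mathrm{ALG}]$ over instances. We let $\alpha^\star(\delta,\Delta)$ be the best ratio that can be guaranteed for every $n$, with $k,d,N,\theta$ suppressed from the notation. We write $\log$ for the base-two logarithm and set $D=\log(2d+1)$.

### 2.1 The Algorithm: Triggered PPMs with Limited Price Changes

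Let $\Delta\ge1$. Our mechanism, tPPM, has real parameters $\beta\in(0,\frac12]$ and $\rho\ge1$, and positive integer parameters $a,b,q$ with $a+b+\Delta q\le k$. Set

$$p=\theta\rho^{-\Delta},\qquad \gamma=(1+d/\beta)^{1/b}-1,\qquad \phi(x)=\frac{(1+\gamma)^{\min\{(x-a)_+,\,b\}}-1}{d}.$$

The function $\phi$ is zero up to $a$ and then grows exponentially until it reaches $1/\beta$ at $a+b$. For every integer $x\ge0$,

$$0\le\phi(x+1)-\phi(x)\le\gamma\big(\phi(x)+1/d\big).\tag{1}$$

> **Algorithm 1 (tPPM).** Draw independent exponential seeds $R_1,\dots,R_n$ with mean one. Let $x_i$ be the number of units of item $i$ sold so far. Before each buyer arrives:
>
> 1. Call item $i$ *triggered* if $\phi(x_i)\ge R_i$. Call it *active* if it is triggered or $x_i\ge a+b$.
> 2. Post price $0$ on each inactive item.
> 3. Post price $p\rho^{j}$ on each active item $i$, where $j=\min\{\Delta-1,\lfloor (x_i-a-b)_+/q\rfloor\}$.

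The price of an item moves upward through $0,p,p\rho,\dots,p\rho^{\Delta-1}$, so it changes at most $\Delta$ times. It depends only on that item's seed and sales. The first $a$ units ensure that no price moves before some welfare has been collected. The next $b$ units contain the random jump, and the remaining units follow a geometric ladder with fixed quotas.

## 3 Main Results

We begin with the guarantee for tPPM and its consequences for one and two price changes. We then give the two lower bounds and combine the results. Complete proofs are in Appendices B–E.

**Risk-Sensitive Pricing with Few Changes.** A deterministic ladder with $\Delta+1$ steps has to span a price range of $\theta d$. The random jump allows $d$ to be replaced by a logarithmic quantity.

**Theorem 1 (Triggered Pricing).** *Let $\Delta\ge1$, $\delta\in(0,1]$ and $k\ge3\max\{\Delta,\lceil D\rceil\}$. With suitable parameters, the $\mathsf{CVaR}_\delta$-competitive ratio of tPPM is*

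$$O\Big(D+\Delta\cdot\big(\theta\cdot\min\{d,\ D\log(2N/\delta)\}\big)^{1/(\Delta+1)}\Big),$$

*where the implied constant is absolute.*

*Proof Sketch of Theorem 1.* The buyers' utilities and the final prices form a dual solution. Every price above $p$ is paid for by revenue from the preceding step of the ladder, so it remains to pay $kp$ for each active item. The number of active items tracks the total accumulated weight $\phi$. A sale increases this total in proportion to the weight of the untriggered items in the purchased bundle. With high probability, the weight of every listed bundle exceeds a constant times its number of triggered items by at most $O(\log(2N/\delta))$. The buyer pays at least $p$ for each triggered item, which lets us charge the increase to her value. See Appendix B. ∎

**One and Two Price Changes.** For bounded values and polynomially many bundles, the first price change closes an exponential gap, and the second removes the remaining constant factor.

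**Theorem 2 (Optimality with One or Two Changes).** *Let $\theta$ be fixed and $d\to\infty$. Suppose $d^2\le N\le N/\delta\le d^{O(1)}$ and $k\ge3\lceil D\rceil$. Then:*

1. *$\alpha^\star(\delta,0)\ge d/4$.*
2. *$\alpha^\star(\delta,1)=\Theta(\log d)$.*
3. *If $k/\log d\to\infty$, then $\alpha^\star(\delta,2)=(1+o(1))\ln d$.*

*No online algorithm, with or without prices, has ratio below $\ln d-1$.*

The last statement is essentially known [2, 18], and the first is an analogue for static prices of a bound in [18]. Appendix C includes short proofs of both.

*Case Study: Admission Control.* Consider a network with $z$ vertices, a fixed route for each pair of vertices, and links of capacity $\Omega(\log z)$. Calls have unit value. We may take $d=z$ and $N=z^2$. Then tPPM gives each link a toll that jumps once, from $0$ to $\Theta(1/\log z)$. With probability $1-1/z$, it accepts an $\Omega(1/\log z)$ fraction of the optimal number of calls. This matches the order of the guarantee in [2].

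**Limits of Risk-Neutral Pricing.** The dependence on $N$ in Theorem 1 cannot be removed, even in expectation. Both lower bounds use the following assumption, where $C=C(\Delta)$ is a sufficiently large constant. The supply $k$ may be arbitrarily large.

**Assumption 2.** $\Delta$ is fixed, $d\ge2$, $k\ge C\log d$, and $N\ge(kd)^C$.

**Theorem 3 (Risk-Neutral Lower Bound).** *Under Assumption 2, let $\mu=\min\{d,\theta\log N\}$. For every $\delta\in(0,1]$, even with single-minded buyers,*

$$\alpha^\star(\delta,\Delta)=\Omega\big(\mu^{1/(\Delta+1)}/\log^3(2\mu)\big).$$

*Proof Sketch of Theorem 3.* A gadget has $\Delta+2$ phases of probes, separated by floods on shrinking random pools of items. The floods yield little welfare, but they use up the price changes of the items that survive to the last pool. Some phase is therefore missed with high probability. We place a fresh gadget inside every phase, to logarithmic depth, and let each probe request items from all the gadgets that enclose it. Only a small fraction of the probes avoid every missed phase. See Appendix D.2. ∎

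**Limits of Risk-Sensitive Pricing.** Risk aversion makes the problem harder in two ways. The seller can no longer gamble on the scale of the values. In addition, a small $\delta$ has the same effect as a large family of bundles.

**Theorem 4 (Risk-Sensitive Lower Bound).** *Under Assumption 2, let $\delta\le1/(2\Delta+4)$ and $\nu=\theta\min\{d,\log(2N/\delta)\}$. Even with single-minded buyers,*

$$\alpha^\star(\delta,\Delta)=\Omega\Big(\big(\nu/\log^2(2\nu)\big)^{1/(\Delta+1)}\Big).$$

*Proof Sketch of Theorem 4.* One gadget suffices, with the instance stopped after the phase that is most often missed. When $N$ is too small to contain the floods, we use an adaptive flood that watches the prices. It has few possible transcripts, so one fixed transcript defeats the mechanism with probability at least $\delta$. See Appendix D.3. ∎

**The Resulting Trade-Off.** For large $\theta$ and $\delta=1$, we supplement tPPM with a ladder whose scale is chosen by one shared seed (Appendix E). Together, these bounds give the following.

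**Theorem 5 (Adaptivity, Risk and Competitiveness).** *Under Assumption 2, let $\Delta\ge1$.*

1. *$\alpha^\star(1,\Delta)=\tilde\Theta\big(\min\{d,\theta\log N\}^{1/(\Delta+1)}\big)$.*
2. *If $\delta\le1/(2\Delta+4)$ or $\theta\log N\le d$, then $\alpha^\star(\delta,\Delta)=\tilde\Theta\big((\theta\min\{d,\log(2N/\delta)\})^{1/(\Delta+1)}\big)$.*
3. *The best deterministic ratio is $\tilde\Theta\big((\theta d)^{1/(\Delta+1)}\big)$.*
4. *Let $\theta$ and $\kappa\ge1$ be fixed, let $d\to\infty$, and suppose $\log(N/\delta)=\Theta((\log d)^\kappa)$. Then ratio $O(\log d)$ is achievable if $\Delta\ge\kappa$, and is not achievable if $\Delta<\kappa-1$.*

The last part determines, to within one, how many price changes are needed to match unrestricted online algorithms.

## 4 Conclusion

For bounded values and polynomially many bundles, one randomly timed price change per item does the work of exponential pricing, and it does so with high probability. More changes become necessary as $\theta$ or $\log(N/\delta)$ grows, and Theorem 5 gives the rate.

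Three questions remain open. The general bounds differ by polylogarithmic factors, including the factor $D$ inside the root in Theorem 1. The dependence on $\theta$ is not determined when $1/(2\Delta+4)<\delta<1$ and $\theta\log N>d$. Finally, our lower bounds treat $\Delta$ as a constant, and it would be useful to know the right dependence when $\Delta$ grows.

## A Further Related Work

**Online Packing and Combinatorial Auctions.** Exponential weights, and the dual solution formed from utilities and final prices, come from [2, 5, 7, 8]. Tröbst and Udwani [18] show that the optimal ratio for fractional hypergraph matching is $(1+o(1))\ln d$, and that the integral problem with unit supply has ratio $\Omega(d)$. Ratios with an exponent of order $1/k$ are known for small supply [4, 5]. These reflect a shortage of units, whereas our lower bounds persist for arbitrarily large supply.

**Pricing with Limited Price Changes.** Our model and the use of a quota for each price level follow [15]. Static pricing under adversarial arrivals is studied in [17] for selection and assignment problems, which have no complementarities. In the Bayesian setting, [9, 12] study prices that depend on the remaining supply, and [12] shows that a second price per item improves the constant for unit-demand buyers. Switching budgets under stochastic demand are studied in [16].

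**Randomized Weights and Risk.** Rounding a growing fractional variable at random appears in online set cover [1], and randomized weight updates are used to solve packing programs quickly [13]. Choosing a value scale at random, as in Appendix E, is the classify-and-randomly-select method [3]. The concentration of randomized call control was studied in [14], and tail objectives for online algorithms in [6, 10, 11].

## B Revisiting Theorem 1: Analysis of Triggered Pricing

**Proof Overview.** We prove one bound for all parameter choices and then specialize it. Lemma 1 reduces the analysis to counting active items, and Lemma 2 supplies the concentration needed for that count.

**Proposition 1.** *Fix an instance and $\varepsilon\in(0,1)$, and let $\ell=\ln(3N/\varepsilon)$. On every run of tPPM, $\mathrm{OPT}\le A_1\cdot\mathrm{ALG}$. With probability at least $1-\varepsilon$, also $\mathrm{OPT}\le A_2\cdot\mathrm{ALG}$. Here*

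$$A_1=\frac{k\rho}{q}+\frac{kdp}{a},\qquad A_2=\frac{k\rho}{q}+(1+4\beta)k\gamma+3\Big(k\gamma+\frac ka\Big)\frac{p\ell}{\beta}.$$

**Notation.** Let $u_t\ge0$ be the utility of buyer $t$, and let $\mathrm{Rev}_i$ be the revenue from item $i$. Then $\mathrm{ALG}=\sum_tu_t+\sum_i\mathrm{Rev}_i$. Since values are at least one, the number of purchases is at most $\mathrm{ALG}$. Let $X$ be the final number of active items. For numbers $w_i$ indexed by items, write $w(S)=\sum_{i\in S}w_i$.

**Lemma 1.** *On every run, $\mathrm{OPT}\le\frac{k\rho}{q}\mathrm{ALG}+kpX$.*

*Proof.* Set $y_i=\theta=p\rho^\Delta$ if item $i$ sells out. Otherwise, let $y_i$ be the price that Algorithm 1 assigns to it in the final state.

We claim that $u_t+y(S)\ge v_t(S)$ for every bundle $S$ on the list of buyer $t$. This is clear if an item of $S$ sells out. If none does, then $S$ was in stock when buyer $t$ arrived, and its price was at most $y(S)$ because prices never decrease. Summing over an optimal allocation gives

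$$\mathrm{OPT}\le\sum_tu_t+k\sum_iy_i .$$

Suppose $y_i$ is at step $j\in\{1,\dots,\Delta\}$ of the ladder, so $y_i=p\rho^j$. Then item $i$ sold at least $q$ units at price $p\rho^{j-1}$, and hence $ky_i\le(k\rho/q)\mathrm{Rev}_i$. Every other item has $y_i=p$ if it is active and $y_i=0$ if it is not. The lemma follows because $k\rho/q\ge1$. ∎

At any time, define

$$e_i=\min\{\phi(x_i),R_i\},\qquad z_i=\mathbf 1\{\phi(x_i)\ge R_i\}.$$

Thus $z_i$ indicates whether item $i$ is triggered, and $e_i$ stops growing once it is.

**Lemma 2.** *With probability at least $1-\varepsilon$, the following hold at all times and for every listed bundle $S$:*

$$e(S)\le(1+\beta)\,z(S)+\ell/\beta,\tag{2}$$

$$z([n])\le(1+\beta/2)\big(e([n])+\ell/\beta\big).\tag{3}$$

*Proof.* Fix a set $S$ of items and a real number $c>-1$. We show that

$$M=(1+c)^{z(S)}\exp(-c\,e(S))$$

is a martingale with initial value one, indexed by the number of buyers processed.

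Condition on all purchases so far and on all values of $e_i$ and $z_i$ so far. This history determines the current prices, and hence the next purchase. By memorylessness and induction on time, the residuals $R_i-\phi(x_i)$ of the untriggered items are conditionally independent exponentials with mean one.

Suppose the next purchase raises $\phi(x_i)$ by $g\ge0$ for an untriggered item $i\in S$, and let $R$ be its residual. This item multiplies $M$ by a factor with expectation

$$\mathbb E\big[(1+c)^{\mathbf 1\{R\le g\}}\exp(-c\min\{R,g\})\big]=(1+c)\int_0^g\exp(-(1+c)r)\,dr+\exp(-(1+c)g)=1 .$$

These factors are conditionally independent, and triggered items contribute a factor of one. So $M$ is a martingale.

By Ville's inequality, a nonnegative martingale starting at one ever exceeds $\exp(\ell)$ with probability at most $\exp(-\ell)$. Apply this with $c=-\beta$ to each listed bundle, and with $c=\beta$ to $[n]$. The total failure probability is at most $(N+1)\exp(-\ell)\le\varepsilon$. Outside the failure event,

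$$\beta\,e(S)\le\ell-z(S)\ln(1-\beta),\qquad z([n])\ln(1+\beta)\le\ell+\beta\,e([n]).$$

For $\beta\le\frac12$ we have $-\ln(1-\beta)\le\beta(1+\beta)$ and $\ln(1+\beta)\ge\beta/(1+\beta/2)$. These give (2) and (3). ∎

*Proof of Proposition 1.* Every active item has sold at least $a$ units, and each purchase uses at most $d$ units. Hence $X\le d\cdot\mathrm{ALG}/a$, and Lemma 1 gives the bound with $A_1$.

For the second bound, assume that (2) and (3) hold. If $X=0$, Lemma 1 suffices. So assume $X\ge1$, which implies $\mathrm{ALG}\ge a$.

Let $\Phi$ be the final value of $e([n])$. An item that is active but not triggered has $e_i=1/\beta$, so there are at most $\beta\Phi$ such items. Together with (3), this gives

$$X\le(1+\tfrac32\beta)\Phi+\tfrac54\,\ell/\beta.\tag{4}$$

Next consider a purchase of a bundle $S$, and evaluate $e$ and $z$ just before it. Only untriggered items can increase $e([n])$, and these have $e_i=\phi(x_i)$. By (1) and (2), the increase is at most

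$$\gamma\big(e(S)+1\big)\le\gamma\big((1+\beta)z(S)+\tfrac32\,\ell/\beta\big),$$

where we used $\ell/\beta\ge2$. The buyer pays at least $p\,z(S)$. Both the total payment and the number of purchases are at most $\mathrm{ALG}$, so summing over purchases gives

$$p\,\Phi\le\gamma\big(1+\beta+\tfrac32\,p\ell/\beta\big)\mathrm{ALG}.\tag{5}$$

We have $(1+\frac32\beta)(1+\beta)\le1+4\beta$ and $\frac32(1+\frac32\beta)\le3$. Combining (4), (5) and $\mathrm{ALG}\ge a$ therefore yields

$$kpX\le\Big((1+4\beta)k\gamma+3\big(k\gamma+k/a\big)p\ell/\beta\Big)\mathrm{ALG}.$$

Lemma 1 completes the proof. ∎

**Putting Everything Together.** To prove Theorem 1, take $\beta=\frac12$, $a=b=\lfloor k/3\rfloor$ and $q=\lfloor k/(3\Delta)\rfloor$. Then $k/a\le6$ and $k/q\le6\Delta$. Since $b\ge D$, we have $\gamma=2^{D/b}-1\le D/b$, and so $k\gamma\le6D$. Hence

$$A_1\le6\Delta\rho+6dp,\qquad A_2\le6\Delta\rho+18D+72Dp\ell.\tag{6}$$

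Set $\varepsilon=\delta/2$, $\Lambda=\min\{d,D\ell\}$ and $\rho=(\theta\Lambda)^{1/(\Delta+1)}$. Then $p\Lambda=\rho$, so

$$\min\{A_1,A_2\}\le18D+(6\Delta+72)\rho .$$

By the third property of CVaR, the competitive ratio is at most twice this quantity. This proves Theorem 1. ∎

The seller can also do without knowledge of $N$ and $\delta$. For $\Delta=1$ and $\rho=\sqrt\theta D$, inequality (6) gives $\mathrm{OPT}=O(\sqrt\theta\log(2dN/\varepsilon))\cdot\mathrm{ALG}$ with probability $1-\varepsilon$, for every $\varepsilon$.

## C Revisiting Theorem 2: Zero, One and Two Price Changes

All buyers in the two constructions below are single-minded and have value one.

**Unrestricted Algorithms.** Use $d$ items. For $s=d,d-1,\dots,1$, stage $s$ takes $\lfloor d/s\rfloor$ disjoint bundles of size $s$ and sends $k$ buyers for each. At most $d^2$ bundles are used.

Let $w_s$ be the expected number of buyers served in stage $s$. The instance may end after any stage, so an $\alpha$-competitive algorithm satisfies $\sum_{s'\ge s}w_{s'}\ge k\lfloor d/s\rfloor/\alpha$ for every $s$. Summing over $s$ and using the supply constraint,

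$$kd\ge\sum_ss\,w_s\ge\frac k\alpha\sum_s\lfloor d/s\rfloor\ge\frac{kd}{\alpha}(\ln d-1).$$

Thus $\alpha\ge\ln d-1$.

**Static Prices.** Choose a prime $r\in[d/2,d]$, and let the items be the points of the affine plane of order $r$. This plane has $r+1$ parallel classes of $r$ lines each. Lines in the same class are disjoint, and lines in different classes intersect.

Choose a class $c$ uniformly at random. For each other class in turn, send $k$ buyers for an independent uniform line of that class. Then send $k$ buyers for each line of class $c$. The instance uses $2r\le N$ bundles and has $\mathrm{OPT}\ge rk$.

Fix the prices, and let $w_c$ be the fraction of lines in class $c$ with total price at most one. If some line in the first part is affordable, then the first such line sells out and blocks all later buyers, so $\mathrm{ALG}=k$. Otherwise $\mathrm{ALG}\le krw_c$. Therefore

$$\mathbb E[\mathrm{ALG}]\le k+\frac{kr}{r+1}\sum_cw_c\prod_{c'\ne c}(1-w_{c'})\le2k,$$

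because the sum is the probability that exactly one of $r+1$ independent events occurs. The ratio is at least $r/2\ge d/4$.

**One Change.** We have $\log(2N/\delta)=O(\log d)$, so Theorem 1 gives ratio $O(\log d)$.

**Two Changes.** Apply Proposition 1 with

$$\beta=(\ln d)^{-1/8},\qquad\rho=(\ln d)^{3/4},\qquad a=q=\lceil\beta k\rceil,\qquad b=k-3a,\qquad\varepsilon=\delta/\ln d .$$

Then $b=(1-o(1))k$. Since $k/\log d\to\infty$, it follows that $k\gamma=(1+o(1))\ln d$. Also $\ell=O(\ln d)$ and $p=\theta(\ln d)^{-3/2}$.

The first term of $A_2$ is at most $(\ln d)^{7/8}$, and the last is $O((\ln d)^{5/8})$. Hence $A_2=(1+o(1))\ln d$. The competitive ratio is at most $A_2/(1-1/\ln d)$, which proves Theorem 2. ∎

## D Revisiting Theorems 3 and 4: Floods and Probes

Throughout this appendix, $m=\Delta+1$ and implied constants depend only on $m$. Powers of two may have negative exponents. Let $\eta$ be the largest power of two that is at most $1/(4m+2)$. Given a power of two $\rho\ge2$, let $c$ be the smallest power of two that is at least $8\eta^{-1}\ln\rho$.

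We use the following Chernoff bounds for a sum $X$ of independent Bernoulli variables. If $\mathbb EX\le u$, then $\Pr[X\ge2u]\le\exp(-u/3)$. If $\mathbb EX\ge u$, then $\Pr[X\le u/2]\le\exp(-u/8)$.

### D.1 Building Blocks

An item is *$\pi$-cheap* at an arrival if it is in stock and its price is at most $\pi$. A set $P$ of items is *$\pi$-open* if at least $(1-\eta)|P|$ of its items are $\pi$-cheap.

**Lemma 3.** *Let $t_0<t_0'<t_1<\dots<t_{m-1}'<t_m$ be arrivals, and let $\pi_0,\dots,\pi_m$ be real numbers. No item is $\pi_j$-cheap at $t_j$ for all $j\le m$ while failing to be $\pi_j$-cheap at $t_j'$ for all $j<m$.*

*Proof.* Such an item is in stock at $t_m$, and hence at all earlier times. Its price therefore rises between $t_j$ and $t'_j$ for each $j<m$. This requires $m>\Delta$ changes. ∎

**Floods.** Let $\pi\le\theta$ be a power of two and let $f=\max\{1,1/\pi\}$. Suppose $f/\eta$ divides $|P|$. The *flood* $F(P,\pi)$ splits $P$, in index order, into blocks of size $f/\eta$. For every $f$-subset of every block, it sends $k+1$ consecutive buyers who want that subset and have value $f\pi\in[1,\theta]$.

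These buyers have value $\pi$ per unit, so the flood yields welfare at most $k\pi|P|$. It uses at most $|P|(e/\eta)^f$ bundles.

**Lemma 4.** *At most $\eta|P|$ items of $P$ are $\pi$-cheap at every arrival of $F(P,\pi)$.*

*Proof.* Suppose some block contains $f$ such items. The first $k$ buyers for this subset all purchase it, so it is out of stock when the last one arrives. This is a contradiction, so each block contains fewer than $f$ such items. ∎

**Probes.** Suppose $s$ divides $|P|$. An *$s$-sample* of $P$ splits $P$, in index order, into $s$ equal groups and takes one independent uniform item from each. A *probe* is a single-minded buyer whose bundle consists of fresh samples.

**Lemma 5.** *Suppose a probe has value $\eta s\pi/2$ and her bundle contains an $s$-sample of $P$, where $s\ge c$. Given any history at which $P$ is not $\pi$-open, she purchases with probability at most $1/\rho$.*

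*Proof.* The prices are independent of her sample. The number of sampled items that are not $\pi$-cheap is therefore a sum of independent Bernoulli variables with mean at least $\eta s$. It exceeds $\eta s/2$ except with probability $\exp(-\eta s/8)\le1/\rho$. When it does, her bundle is out of stock or costs more than her value. ∎

### D.2 Proof of Theorem 3

Since CVaR is at most the expectation, it suffices to treat $\delta=1$. We construct a random instance on which every deterministic mechanism satisfies $\mathbb E[\mathrm{ALG}]=O(\log\rho/\rho)\,\mathbb E[\mathrm{OPT}]$. Averaging over the random bits then gives the same bound for randomized mechanisms.

**Construction.** Let $V$ be the largest power of two that is at most $\theta$. Set

$$h=\lceil(m+1)\ln\rho\rceil,\qquad s_j=c\rho^{m-j},\qquad\pi_j=\frac{2V}{\eta s_j},\qquad W_\sigma=2\rho(m+1)^\sigma$$

for $0\le j\le m$ and $1\le\sigma\le h$.

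A *level-$\sigma$ gadget* owns fresh items, arranged as the leaves of $cW_\sigma$ complete $\rho$-ary trees of depth $m$. Mark one independent uniform leaf in each tree. The *pool* $P_j$ consists of the leaves that share their depth-$j$ ancestor with a marked leaf. Thus $P_0\supset\dots\supset P_m$, we have $|P_j|=W_\sigma s_j$, and $P_m$ is the set of marked leaves. The gadget runs

$$\text{phase }0,\ \ F(P_1,\pi_0),\ \ \text{phase }1,\ \ F(P_2,\pi_1),\ \ \dots,\ \ F(P_m,\pi_{m-1}),\ \ \text{phase }m .$$

We call $F(P_{j+1},\pi_j)$ flood $j$. It is well defined: we have $\pi_j\le V$ for $j<m$, and its block size is a power of two dividing $s_j$, which in turn divides $|P_{j+1}|$.

For $\sigma>1$, each phase consists of one fresh level-$(\sigma-1)$ gadget. For $\sigma=1$, each phase consists of $k\rho$ probes. The instance is a single level-$h$ gadget.

Every probe lies inside $h$ gadgets, one of each level. From each of these, her bundle takes an $s_j$-sample of $P_j$, where $j$ is that gadget's current phase. Her value is $V$, which equals $\eta s_j\pi_j/2$ for every $j$.

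The instance has $H=k\rho(m+1)^h$ probes and $n=2hc\rho^{m+1}(m+1)^h=\rho^{O(1)}$ items. Every bundle has at most $hs_0$ items.

**Choice of $\rho$.** Let $\rho$ be the largest power of two with $\rho^m\le c_0\mu/\log^2(2\mu)$, where $c_0>0$ is a small constant. If $\rho<2$, then $\mu=O(1)$ and the theorem is trivial. Otherwise $h$ and $c$ are $O(\log\rho)$, so $hs_0\le\mu\le d$ when $c_0$ is small enough.

Flood bundles have at most $f_0\le\max\{1,s_0/\theta\}$ items. Since $s_0/\theta=O(c_0\log N)$, a small $c_0$ also ensures $(e/\eta)^{f_0}\le(e/\eta)\sqrt N$. The number of distinct bundles is then at most $H+mn(e/\eta)\sqrt N$. This is at most $N$ by Assumption 2, because $n=d^{O(1)}$ and $H=kd^{O(1)}$.

**Lower-Bounding OPT.** Condition on all the pools. A level-$\sigma$ gadget contains $k\rho(m+1)^\sigma$ probes. Each of them requests a given item of that gadget independently, with probability at most $1/W_\sigma$. The expected demand for the item from probes is thus at most $k/2$.

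With probability at least $1-n\exp(-k/6)\ge\frac12$, no item is requested by more than $k$ probes. All probes can then be served together, so

$$\mathbb E[\mathrm{OPT}]\ge HV/2.\tag{7}$$

**Welfare from Floods.** The floods of one level-$\sigma$ gadget yield at most

$$\sum_{j<m}k\pi_j|P_{j+1}|=\frac{4m}{\eta}\,kV(m+1)^\sigma .$$

There are $(m+1)^{h-\sigma}$ gadgets of level $\sigma$. Summing over levels, the welfare from all floods is at most

$$\frac{4mh}{\eta\rho}\,HV.\tag{8}$$

**Welfare from Probes.** Call phase $j$ of a gadget *open* if $P_j$ is $\pi_j$-open at the arrival of at least one probe inside that phase. Call the gadget *bad* if all of its $m+1$ phases are open.

**Lemma 6.** *Each gadget is bad with probability at most $1/\rho$.*

*Proof.* If phase $j$ is open, let $t_j$ be the first arrival that witnesses this, and let $Z_j\subseteq P_j$ be the set of items that are not $\pi_j$-cheap at $t_j$. Otherwise let $Z_j=\emptyset$. For $j<m$, let $Y_j\subseteq P_{j+1}$ be the set of items that are $\pi_j$-cheap throughout flood $j$. By the definition of openness and by Lemma 4,

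$$|Z_j|\le\eta|P_j|,\qquad|Y_j|\le\eta|P_{j+1}| .$$

Until phase $j$ ends, the input depends on this gadget's marked leaves only through $P_0,\dots,P_j$. Condition on these pools and on all randomness other than the gadget's marked leaves. Then $Z_j$ is fixed, and the marked leaves are independent and uniform in their depth-$j$ subtrees. So $|Z_j\cap P_m|$ is a sum of independent Bernoulli variables with mean $|Z_j|/\rho^{m-j}\le\eta|P_m|$. The same argument applies to $Y_j$ after conditioning on $P_0,\dots,P_{j+1}$.

Consequently, each of these $2m+1$ sets contains fewer than $2\eta|P_m|$ marked leaves, except with total probability

$$(2m+1)\exp(-\eta cW_\sigma/3)\le1/\rho .$$

Since $2\eta(2m+1)\le1$, some marked leaf then lies in none of the sets. If the gadget were bad, this item would be $\pi_j$-cheap at each $t_j$ and would fail to be $\pi_j$-cheap at some arrival of each flood $j$. This contradicts Lemma 3. ∎

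Every probe who purchases belongs to at least one of three groups.

1. *One of her enclosing phases is not open.* Then the corresponding pool is not open when she arrives. By Lemma 5, the expected number of such purchases is at most $H/\rho$.
2. *One of her enclosing gadgets is bad.* By Lemma 6, the expected number of such probes is at most $hH/\rho$.
3. *All her enclosing phases are open and none of her enclosing gadgets is bad.* A gadget that is not bad has at most $m$ open phases. By induction on the level, at most $m^h$ of the $(m+1)^h$ level-one phases contain such probes. They contain at most $(m/(m+1))^hH\le H/\rho$ probes in total.

Adding (8), we obtain

$$\mathbb E[\mathrm{ALG}]\le\big(2+h+4mh/\eta\big)\frac{HV}{\rho}.$$

By (7), the competitive ratio is $\Omega(\rho/\log\rho)=\Omega(\mu^{1/m}/\log^3(2\mu))$. ∎

### D.3 Proof of Theorem 4

Let $\lambda=\min\{d,\log(2N/\delta)\}$, so that $\nu=\theta\lambda$. The hypothesis on $\delta$ reads $\delta\le1/(2m+2)$. We choose a small constant $c_0$ and then a large constant $C_1$.

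**Small $\lambda$.** Suppose $\lambda\le C_1\log^2(2\nu)$. It then suffices to prove a lower bound of $\theta^{1/m}$, and one item is enough.

Let $\pi_j=\theta^{j/m}$ for $0\le j\le m$. Phase $j$ consists of $k$ buyers of value $\pi_j$. For $j<m$, it is followed by $k+1$ more buyers of that value, and the item cannot be $\pi_j$-cheap for all of them. By Lemma 3, every run has a phase with no sale.

Some fixed phase $j$ therefore has no sale with probability at least $1/(m+1)\ge\delta$. End the instance after that phase. Then $\mathrm{OPT}\ge k\pi_j$, whereas on the stated event $\mathrm{ALG}\le k\pi_j\theta^{-1/m}$. This proves the claim.

**Construction for Large $\lambda$.** Now suppose $\lambda>C_1\log^2(2\nu)$. Let $f$ and $\rho$ be the largest powers of two such that

$$f\le\frac{c_0\lambda}{\log(2\lambda)},\qquad\rho^m\le\frac{c_0\theta f}{\log(2\nu)},$$

and let $n=2f/\eta$. Note that $c=O(\log(2\nu))$. For small $c_0$, we have $n\le\lambda\le d$ and $\eta c\rho^m/(2f)\le\theta$. For large $C_1$, we have $\rho\ge2$ and $c\le n$. Moreover,

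$$\rho=\Omega\big((\nu/\log^2(2\nu))^{1/m}\big),$$

so it suffices to prove a lower bound of $\Omega(\rho)$.

Use a single pool $P$ of $n$ items. For $0\le j\le m$, set

$$\pi_j=\frac{\rho^j}{f},\qquad s_j=\max\Big\{c,\frac{2}{\eta\pi_j}\Big\},\qquad V_j=\frac{\eta s_j\pi_j}{2},\qquad M_j=\Big\lfloor\frac{kn}{2s_j}\Big\rfloor .$$

Then $s_j$ divides $n$, $\pi_j\le\theta$, $V_j\in[1,\theta]$, and $M_jV_j\ge\eta kn\pi_j/8$.

Phase $j$ consists of $M_j$ probes, each with value $V_j$ for an $s_j$-sample of $P$. For $j<m$, it is followed by the flood $F(P,\pi_j)$. As before, phase $j$ is open if $P$ is $\pi_j$-open at one of its arrivals.

**A Likely Failure.** Every run has a phase that is not open. Otherwise, define the sets $Z_j$ and $Y_j$ as in Lemma 6, with every pool equal to $P$. They cover at most $(2m+1)\eta n<n$ items, and any remaining item contradicts Lemma 3.

Hence some fixed phase $j$ fails to be open with probability at least $1/(m+1)$, over the samples and the mechanism's random bits. End the instance after this phase. Each of the following two events has probability at most $1/(4m+4)$:

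- More than $(4m+4)M_j/\rho$ probes of phase $j$ purchase while $P$ is not $\pi_j$-open. This follows from Lemma 5 and Markov's inequality.
- Some item is requested by more than $k$ probes of phase $j$. Its expected demand is at most $k/2$, so this has probability at most $n\exp(-k/6)$, which is small enough by Assumption 2.

Let $\mathcal E$ be the event that phase $j$ is not open and neither of these two events occurs. Then $\Pr[\mathcal E]\ge1/(2m+2)$, and on $\mathcal E$ we have $\mathrm{OPT}\ge M_jV_j$.

Every buyer before phase $j$ has value at most $\pi_j/\rho$ per unit. These buyers therefore contribute at most $kn\pi_j/\rho\le8M_jV_j/(\eta\rho)$ to the welfare. Thus, on $\mathcal E$,

$$\mathrm{ALG}\le\frac{8/\eta+4m+4}{\rho}\,\mathrm{OPT}.\tag{9}$$

By averaging, we can fix the samples so that $\mathcal E$ has probability at least $1/(2m+2)$ over the mechanism's random bits alone. It remains to obtain an instance with at most $N$ bundles.

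**Case I: $2N\ge1/\delta$.** Here $\lambda\le2\log(2N)$, so $(e/\eta)^f\le\sqrt{2N}$ for small $c_0$. The instance uses at most $mn\sqrt{2N}+(m+1)kn\le N$ bundles. Inequality (9) holds with probability at least $\delta$, so the second property of CVaR gives ratio $\Omega(\rho)$.

**Case II: $2N<1/\delta$.** Here $\lambda\le2\log(1/\delta)$. Replace each flood $F(P,\pi)$ by the following adaptive procedure, in which $f'=\max\{1,1/\pi\}\le f$.

Start with $Y=P$. While $|Y|\ge f'$, perform a round. In a round, send $k+1$ buyers of value $f'\pi$ for the first $f'$ items of $Y$. Then delete from $Y$ every item that failed to be $\pi$-cheap at some arrival of the round.

As in Lemma 4, each round deletes at least one item, so there are at most $n$ rounds. At the end $|Y|<f'\le\eta n$, and $Y$ contains every item that was $\pi$-cheap throughout. The buyers again have value $\pi$ per unit. These are the only properties of floods used above, so the derivation of (9) applies to the adaptive process. We fix the phase $j$ and the samples for this process as before.

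The buyers in an adaptive flood are determined by its *transcript*, which records the round in which each item is deleted, if any. There are at most $(n+1)^{mn}$ joint transcripts for all the floods. For small $c_0$,

$$mn\log(n+1)\le\frac{2mc_0}{\eta}\lambda\le\frac12\log(1/\delta).$$

Also $1/(2m+2)\ge\sqrt\delta$, because $1/\delta>2N$ and Assumption 2 holds. Some joint transcript therefore occurs together with $\mathcal E$ with probability at least

$$\frac{(n+1)^{-mn}}{2m+2}\ge\delta .$$

This transcript and the fixed samples define an oblivious instance with at most $mn+(m+1)kn\le N$ bundles. For every choice of random bits that produces this transcript, the mechanism's run on the oblivious instance is identical to its adaptive run. So (9) holds on that instance with probability at least $\delta$, and the ratio is again $\Omega(\rho)$. ∎

## E Revisiting Theorem 5: A Shared Seed for the Value Scale

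We need one more upper bound, which combines a geometric ladder with a randomly selected scale [3].

**Proposition 2.** *Let $m=\Delta+1\le k$. Then $\alpha^\star(1,\Delta)\le8m(2d)^{1/m}(1+\log\theta)$.*

*Proof.* Draw $J$ uniformly from $\{0,\dots,\lfloor\log\theta\rfloor\}$. Set $V=2^J$, $q=\lfloor k/m\rfloor$ and $\rho=(2d)^{1/m}$. After an item has sold $x$ units, post the price

$$\frac{V}{2d}\,\rho^{\min\{\Delta,\lfloor x/q\rfloor\}} .$$

Let $y_i=V$ if item $i$ sells out, and let $y_i=0$ if it sells fewer than $q$ units. Otherwise let $y_i$ be its final price. If $y_i>0$, then item $i$ sold at least $q$ units at price $y_i/\rho$, so $ky_i\le2m\rho\,\mathrm{Rev}_i$.

Let $\mathrm{OPT}_J$ be the contribution to a fixed optimal allocation from bundles with value in $[V,2V)$. Consider such a bundle $S$, assigned to buyer $t$. Either it contains an item that sells out, or it was available to her at a price of at most $y(S)+V/2$. In both cases, $u_t+y(S)\ge V/2\ge v_t(S)/4$. Summing over these bundles gives $\mathrm{OPT}_J/4\le2m\rho\,\mathrm{ALG}$. Averaging over $J$ proves the proposition. ∎

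*Proof of Theorem 5.* For part 1, the lower bound is Theorem 3. The upper bound is Theorem 1 when $\theta\log N\le d$, and Proposition 2 otherwise.

For part 2, the upper bound is Theorem 1. If $\delta\le1/(2\Delta+4)$, the lower bound is Theorem 4. Otherwise $\theta\log N\le d$ and $\log(2N/\delta)=O(\log N)$, so the lower bound follows from Theorem 3.

For part 3, fix the seeds of tPPM and take $\rho=(\theta d)^{1/(\Delta+1)}$. The bound on $A_1$ in (6) holds on every run, and it gives ratio $O(\Delta\rho)$. The ratio of a deterministic mechanism does not depend on $\delta$, so Theorem 4 with $\delta\to0$ gives the lower bound.

For part 4, Theorem 1 gives ratio $O\big(\log d+(\log d)^{(\kappa+1)/(\Delta+1)}\big)$, which is $O(\log d)$ when $\Delta\ge\kappa$. Conversely, Theorem 4 applies if $\delta\le1/(2\Delta+4)$, and Theorem 3 applies otherwise. In either case the ratio is at least $(\log d)^{\kappa/(\Delta+1)}/(\log\log d)^{O(1)}$, which is $\omega(\log d)$ when $\Delta<\kappa-1$. ∎
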